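# Adjusting Classifiers to an Inexact Class Distribution: Sharp Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic classifier can be adapted to dataset shift by projecting its predictions onto those that average to the new class distribution $\pi$. Heiser, Allikivi and Kull proved that this bounded general adjustment (BGA) lowers a proper loss by a guaranteed amount, provided that $\pi$ is known exactly. We determine how much of the guarantee survives when an estimate $\hat\pi$ is used. For Brier score at most $4\,\mathrm{KL}(\pi\|\hat\pi)$ is lost, for every classifier, shift and number of classes, and the constant 4 is optimal. We characterise the continuous strictly proper losses that admit such a bound and find the optimal constant for each. These are exactly the losses for which some procedure, given $m$ labels without features, loses only $O(1/m)$. For Brier score with $k$ classes the minimax value is $(2+o(1))(k-1)/m$. For log-loss BGA can lose an unbounded amount, and we construct a different procedure with the optimal rate $m^{-1/2}$.

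## 1 Introduction

A classifier is often deployed on a population that differs from its training data, under conditions that rule out retraining. Some aggregate information may still be available. A hospital may have a register of past diagnoses without the measurements that the classifier needs, or a survey may report how common each class is. Such sources reveal the class distribution only up to some error.

Kull and Flach [11] proposed to *adjust* predictions so that their average equals the class distribution. Heiser, Allikivi and Kull [9] extended this to general proper losses through BGA. Their main theorem guarantees a reduction of loss under any kind of shift, but it needs the exact class distribution. They studied the inexact case experimentally. This leaves three questions: (1) how much of the reduction an estimation error can destroy; (2) how the answer depends on the loss; (3) whether another procedure can make better use of the same information.

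We make four contributions: (1) we extend the theorem of [9] to arbitrary estimates, with a penalty $C\cdot\mathrm{KL}(\pi\|\hat\pi)$ where $C$ depends only on the loss; (2) we give a necessary and sufficient condition for this extension, together with the optimal $C$; (3) we show that the same condition decides whether any procedure attains the rate $1/m$, and we find the exact minimax constant for Brier score; (4) we show that BGA has no uniform guarantee for log-loss, and we give a rate-optimal replacement.

Section 2 fixes the setting and reviews earlier work. Section 3 states the results, Section 4 applies them to particular losses, and Section 5 concludes. All proofs are in the Supplemental Material.

## 2 Background and Related Work

### 2.1 Proper Losses and Bregman Divergences

Let $\Delta$ be the simplex of distributions on $k\ge2$ classes, $\Delta^\circ$ its relative interior, and $e_1,\dots,e_k$ its vertices. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $0\cdot\infty=0$.

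**Definition 1 (Loss).** A *loss* is a continuous map $\ell:\Delta\to[0,\infty]^k$ such that $\phi(b)=-\langle b,\ell(b)\rangle$ is finite and continuous on $\Delta$, and
$$d(a,b)=\langle b,\ell(a)\rangle+\phi(b)>0\qquad\text{whenever }a\ne b.$$

Here $\ell_j(a)$ is the cost of predicting $a$ when class $j$ occurs. Our losses are thus strictly proper, $\phi$ is strictly convex, and $d$ is its Bregman divergence, with the argument order of [9]. Brier score has $\ell_j(a)=\|a-e_j\|^2$ and $d(a,b)=\|a-b\|^2$. Log-loss has $\ell_j(a)=-\log a_j$ and $d(a,b)=\mathrm{KL}(b\|a)$.

### 2.2 Adjustment to the Exact Class Distribution

For matrices $a,b\in\Delta^n$ with rows $a_i,b_i$, write
$$\bar a=\frac1n\sum_i a_i,\qquad L(a,b)=\frac1n\sum_i d(a_i,b_i),\qquad Q_\pi=\{a\in\Delta^n:\bar a=\pi\}.$$
The classifier's predictions on $n$ test instances form a matrix $p\in(\Delta^\circ)^n$. The hidden truth is a matrix $y\in\Delta^n$, called a *label matrix* if its rows are vertices. Replacing $p$ by $a$ reduces the average loss by
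$$G(a,y)=L(p,y)-L(a,y)=\frac1n\sum_i\langle y_i,\ell(p_i)-\ell(a_i)\rangle .$$

**Definition 2 (BGA [9]).** The BGA of $p$ to $\pi$ is the unique minimiser $a^\pi$ of $L(p,\cdot)$ over $Q_\pi$. We write $V(\pi)=L(p,a^\pi)$.

**Theorem 1 ([9]).** *For every $y\in Q_\pi$ we have $G(a^\pi,y)\ge V(\pi)$.*

### 2.3 Earlier Results on Inexact Information

The closest result we know is due to Kong, Song, Wang and Wu [10]. They project a predictor onto the set compatible with a calibrated reference predictor, and a constant reference gives BGA. If the reference has $\ell_1$ calibration error $\epsilon$, they guarantee a reduction of $A-B\sqrt\epsilon$, where $A$ is the projection distance and $B$ measures the displacement of the gradients. In our setting $\epsilon=\|\pi-\hat\pi\|_1$. Our penalty is of second order in this error at interior $\pi$, does not involve $p$, and is measured from the guarantee $V(\pi)$ for the true distribution.

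Shin et al. [14] adjust hard predictions by optimal transport and bound the effect of a wrong class distribution through a Hoffman constant. For regularised transport, Eckstein and Nutz [5] prove Lipschitz stability of the value and Hölder stability of the plan. González-Sanz and Nutz [8] prove local Lipschitz stability under quadratic regularisation relative to the product of the marginals, with constants that depend on lower bounds for the marginals. Our main bound is global and allows arbitrarily rare classes.

## 3 Adjustment to an Inexact Class Distribution

We measure a procedure by how far it falls below the guarantee of Theorem 1.

**Definition 3 (Shortfall).** The *shortfall* of $a$ on $y$ is $S(a,y)=V(\bar y)-G(a,y)$.

Since $S(a,a^\pi)=L(a,a^\pi)\ge0$, no procedure can guarantee more than $V(\pi)$ on $Q_\pi$, even if it knows $\pi$ (see also [10]).

### 3.1 A Sharp Guarantee for BGA

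Two properties of the loss matter. The first says that when a prediction is revised, the class that benefits most is never one that the new prediction rules out.

**Definition 4 (Non-obtuse Loss).** A loss is *non-obtuse* if for all $q\in\Delta^\circ$ and $a\in\Delta$, every class $j$ maximising $\ell_j(q)-\ell_j(a)$ has $a_j>0$. Otherwise it is *obtuse*.

Section 4 explains the name. The second property is a form of relative smoothness in the sense of [1,12].

**Definition 5 (Adjustment Constant).** Let $h_j(a)=\sum_{l\ne j}a_l\log a_l$. The *adjustment constant* $C_\ell$ is the least $C$ such that $Ch_j-\phi$ is convex on $\Delta$ for every $j$. If there is no such $C$, then $C_\ell=\infty$.

The constant is finite exactly when $\ell$ is Lipschitz (Lemma 9). Our main result is the following.

**Theorem 2 (Inexact Adjustment).** *For any loss and any $C\in(0,\infty)$ the following are equivalent.*

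1. *For all $n$, $p$, $\pi,\hat\pi\in\Delta$ and $y\in Q_\pi$,*
$$G(a^{\hat\pi},y)\ \ge\ V(\pi)-C\cdot\mathrm{KL}(\pi\|\hat\pi).$$
2. *For all $n$, $p$ and $\pi,\hat\pi\in\Delta$, we have $L(a^{\hat\pi},a^\pi)\le C\cdot\mathrm{KL}(\pi\|\hat\pi)$.*
3. *The loss is non-obtuse and $C\ge C_\ell$.*

*For Brier score these statements hold exactly when $C\ge4$, for every $k$.*

For these losses Theorem 1 is the case $\hat\pi=\pi$. More generally, BGA strictly reduces the loss whenever $C_\ell\,\mathrm{KL}(\pi\|\hat\pi)<V(\pi)$. By continuity the two inequalities also hold when $p$ has zero entries.

### 3.2 Estimating the Class Distribution from Labels

Suppose that we observe $m\ge1$ independent labels from $\bar y$, without knowing which instances they belong to. Let $\tilde\pi$ be their empirical distribution. A *procedure* is any rule, possibly randomised, that maps $p$ and the sample to a matrix $A\in\Delta^n$.

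**Definition 6 (Minimax Shortfall).** Let $R_m=\inf_A\sup_{n,p,y}\mathbb E\,S(A,y)$, where $y$ ranges over label matrices.

The next theorem shows that whenever any procedure attains the rate $1/m$, BGA does so too.

**Theorem 3 (Minimax Rates).**

(a) *$R_m=O(1/m)$ if and only if the loss is Lipschitz and non-obtuse. In that case BGA with $\hat\pi_j=(m\tilde\pi_j+1)/(m+k)$ has expected shortfall at most $C_\ell(k-1)/(m+1)$.*

(b) *If the loss is bounded and obtuse, then $R_m=\Theta(m^{-1/2})$. BGA with $\hat\pi=\tilde\pi$ attains this rate.*

(c) *For Brier score, $R_m$ is within absolute constant factors of $\min\{1,k/m\}$. For each fixed $k$,*
$$\lim_{m\to\infty}mR_m=2(k-1),$$
*and BGA with a suitable estimate attains this limit.*

### 3.3 Log-Loss

Log-loss is not Lipschitz, so the rate $1/m$ is impossible. Its BGA is multiplicative adjustment [9,11], whose output has the form $p^w_{ij}=w_jp_{ij}/\sum_lw_lp_{il}$ with $w\ge0$. A uniform guarantee requires leaving this family, much as improper predictors help in logistic regression [6]. We treat both known lower bounds on the class proportions and sampled labels.

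**Theorem 4 (Log-Loss).**

(a) *Let $\rho\in[0,1]^k$ and $\eta=1-\sum_j\rho_j\ge0$. For every $p$ there is an $a$ such that*
$$S(a,y)\le(k-1)\,\eta\log2$$
*for all label matrices with $\bar y\ge\rho$ coordinatewise. If $0<\eta\le\min_j\rho_j$, no smaller bound holds for all $n$ and $p$.*

(b) *There is an absolute constant $c>0$ with $c/\sqrt m\le R_m\le2k(k-1)/\sqrt m$.*

(c) *For every $m$ and every estimator $\hat\pi$, even one that depends on $p$, the worst-case expected shortfall of $a^{\hat\pi}$ is infinite.*

### 3.4 Implementation

The procedures in Theorem 3 need one BGA computation. Those in Theorem 4 can be obtained by minimising the convex function $a\mapsto\max_y[S(a,y)-g(n\bar y)]$, with the penalties $g$ given in the proof. We do not claim that this is efficient for large $k$. A slightly weaker guarantee needs only $k$ multiplicative adjustments. It follows the idea of Shtarkov's normalised maximum likelihood [15].

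**Proposition 5 (Envelope Adjustment).** *In the setting of Theorem 4(a), let $b_{ij}$ be the $(i,j)$ entry of $a^{\rho+\eta e_j}$, and let $a_{ij}=b_{ij}/\sum_lb_{il}$. Then $S(a,y)\le\log(1+(k-1)\eta)$ whenever $\bar y\ge\rho$.*

## 4 Examples

A *quadratic loss* has the form $\ell_j(a)=\|v_j-\sum_la_lv_l\|^2$ for affinely independent vectors $v_1,\dots,v_k$.

**Proposition 6 (Examples).**

(a) *All binary losses are non-obtuse. So are the spherical loss $\ell_j(a)=1-a_j/\|a\|$ and all losses with $\phi(a)=\sum_jf_j(a_j)$, where each $f_j\in C^1[0,1]$ is strictly convex.*

(b) *A quadratic loss is non-obtuse exactly when the simplex with vertices $v_j$ has no obtuse dihedral angle. Its adjustment constant is $2\max_{j,l}\|v_j-v_l\|^2$.*

The same angle condition is familiar from discrete maximum principles for finite elements [4].

Brier score comes from a regular simplex and has $C_\ell=4$. It also satisfies $V(\pi)\ge\|\pi-\bar p\|^2$, by Jensen's inequality. For example, let $\bar p=(0.7,0.3)$, $\pi=(0.5,0.5)$ and $\hat\pi=(0.58,0.42)$, an error as large as any in the experiments of [9]. Theorem 2 guarantees a reduction of at least $0.028$.

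The ranked probability score has $v_j=(\mathbf 1\{j\le r\})_{r=1}^{k-1}$. Its barycentric coordinates are $x_j-x_{j-1}$, with $x_0=0$ and $x_k=1$, and their gradients have pairwise non-positive inner products. It is therefore non-obtuse, with $C_\ell=2(k-1)$.

Smoothness alone does not give the fast rate. For the Gaussian kernel score with $k=3$ and $\langle v_j,v_l\rangle=(3/4)^{(j-l)^2}$, we have $\langle v_1-v_2,v_3-v_2\rangle=-47/256$. This quadratic loss is obtuse, so $R_m=\Theta(m^{-1/2})$.

## 5 Conclusion

The guarantee for BGA survives estimation error with a Kullback–Leibler penalty exactly for the Lipschitz non-obtuse losses. For Brier score, BGA is minimax optimal including the leading constant. For log-loss a different procedure is needed. In the cases with rate $m^{-1/2}$, the optimal dependence on $k$ remains open.

# Supplemental Material: Theorems and Lemmas with Proofs

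## A Preliminaries

Where the loss vectors are finite, the definition of $d$ gives
$$d(q,b)-d(q,a)=\langle\ell(q)-\ell(a),b-a\rangle+d(a,b),\tag{1}$$
$$d(a,b)+d(b,a)=\langle\ell(a)-\ell(b),b-a\rangle.\tag{2}$$
If $\ell(a)$ is finite, as it is on $\Delta^\circ$, then (2) gives $d(a,b)=o(\|b-a\|)$. So $\phi$ has derivative $-\ell(a)$ at $a$ along $\Delta$.

The function $V$ is convex, and it is lower semicontinuous by compactness. A finite convex function on a polytope is upper semicontinuous [13, Theorem 10.2]. Hence $V$ is continuous, and by uniqueness so is $\pi\mapsto a^\pi$.

For $q\in\Delta^\circ$ and $\lambda\in\mathbb R^k$, let $T(q,\lambda)$ be the unique minimiser of $d(q,\cdot)-\langle\lambda,\cdot\rangle$ on $\Delta$. By compactness and uniqueness, $T$ is continuous and $a^\pi$ is continuous in $p$. If $\ell$ is bounded, these facts and Lemma 7(a,b) also hold for $q$ and $p_i$ on the boundary.

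**Lemma 7 (Multipliers).**

(a) *The matrix with rows $T(p_i,\lambda)$ is the BGA of $p$ to its own mean. Every $a^\pi$ with $\pi\in\Delta^\circ$ has this form.*

(b) *If $\ell(a)$ is finite, then $a=T(q,\lambda)$ exactly when $\ell(q)-\ell(a)-\lambda$ attains its minimum at every class in the support of $a$.*

(c) *If $j$ is the unique maximiser of $\lambda$, then $T(q,\lambda)\to e_j$ as $q\to e_j$.*

(d) *For each $q\in\Delta^\circ$ and $j$ there are $q'\in\Delta^\circ$ and $t>0$ such that $\ell(q')-\ell(q)-te_j$ is a constant vector.*

*Proof.* (a) The matrix minimises $L(p,a)-\langle\lambda,\bar a\rangle$ over $\Delta^n$, which proves the first claim. If $\lambda$ is a subgradient of $V$ at $\pi$, then $a^\pi$ minimises the same function.

(b) This is the first-order optimality condition on $\Delta$.

(c) Comparing with the candidate $q$ gives $\langle\lambda,T(q,\lambda)\rangle\ge\langle\lambda,q\rangle$, and the right side tends to $\lambda_j$.

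(d) For small $t$ the point $q'=T(q,-te_j)$ is interior. Apply (b). ∎

**Lemma 8 (Local to Global).** *Let $f$ be continuous on $\Delta$. Suppose that for each $x\in\Delta^\circ$ some affine function equals $f$ at $x$ and is at most $f$ near $x$. Then $f$ is convex, and these affine functions are at most $f$ on all of $\Delta$.*

*Proof.* Restrict $f$ to a segment in $\Delta^\circ$ and subtract its chord. If the maximum of the difference is positive, its last maximiser is not an endpoint. The local affine minorant there must have slope zero. The difference is then constant nearby, a contradiction. So $f$ is convex on $\Delta^\circ$, and on $\Delta$ by continuity. Local minima of convex functions are global, which gives the second claim. ∎

For $u$ with $\sum_lu_l=0$, the second derivative of $h_j$ at $a\in\Delta^\circ$ along $u$ is $H_j(a,u)=\sum_{l\ne j}u_l^2/a_l$. By Cauchy–Schwarz,
$$u_j^2\le\Big(\sum_{l\ne j}|u_l|\Big)^2\le H_j(a,u).\tag{3}$$
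The Bregman divergence of $h_j$ is $d_j(a,b)=\sum_{l\ne j}a_l\,\gamma(b_l/a_l)$, where $\gamma(r)=r\log r-r+1\in[0,(r-1)^2]$.

**Lemma 9.** *$C_\ell<\infty$ if and only if $\ell$ is Lipschitz.*

*Proof.* If $\ell$ is $K$-Lipschitz, then (2) gives $d(a,b)\le K\|a-b\|^2$, so $K\|\cdot\|^2-\phi$ is convex. By (3), $\|u\|^2\le2H_j(a,u)$, so $4h_j-\|\cdot\|^2$ is convex. Hence $C_\ell\le4K$.

Conversely, let $C=C_\ell<\infty$ and $a\in\Delta^\circ$, and choose $j$ with $a_j\ge1/k$. For $l\ne j$ and small $s$, the inequality $d\le Cd_l$ gives $d(a,a\pm s(e_l-e_j))\le Cks^2$. Any small $u$ with sum zero is a convex combination of the vectors $\pm s(e_l-e_j)$, where $s=\sum_{l\ne j}|u_l|\le\sqrt k\|u\|$. So $d(a,a+u)\le Ck^2\|u\|^2$.

By Lemma 8, $Ck^2\|\cdot\|^2-\phi$ is convex. Mollifications of $\phi$ therefore have Hessians between $0$ and $2Ck^2I$, so $D\phi$ is Lipschitz on $\Delta^\circ$. Then $\ell_l(a)=-\phi(a)-D\phi(a)(e_l-a)$ is Lipschitz on $\Delta^\circ$, and by continuity on $\Delta$. ∎

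The lower bounds use two constructions. In the first, nearly all the change between two adjustments falls on one row.

**Lemma 10.** *For $q\in\Delta^\circ$ and a class $j$, there is a neighbourhood $U\subset\Delta^\circ$ of $q$ with the following property. For all $a,b\in U$ and $n\ge2$ there are $p,\pi,\pi'$ such that the first rows of $a^\pi$ and $a^{\pi'}$ are $a$ and $b$. Moreover, $\pi$ and $\pi'$ can be taken arbitrarily close to $(a+(n-1)e_j)/n$ and $(b+(n-1)e_j)/n$.*

*Proof.* Let $p_1$ be the point $q'$ of Lemma 7(d). For $a$ near $q$, the vector $\lambda^a=\ell(p_1)-\ell(a)$ has unique maximiser $j$, and $T(p_1,\lambda^a)=a$. Let the other rows of $p$ tend to $e_j$, and apply Lemma 7(a,c) to $\lambda^a$ and $\lambda^b$. ∎

For an obtuse loss, one row can carry all the change even when no class is rare.

**Lemma 11.** *Let $\ell$ be bounded and obtuse. There are $b\ne b'$ in $\Delta$ and $K<\infty$ with the following property. For every odd $n\ge3$ there are $p,\pi,\pi'$ such that $\mathrm{KL}(\pi'\|\pi)\le K/n^2$ and the first rows of $a^\pi$ and $a^{\pi'}$ are $b$ and $b'$.*

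*Proof.* Choose $q\in\Delta^\circ$, $a$ and $j$ such that $a_j=0$ and $j$ maximises $\ell(q)-\ell(a)$. By Lemma 7(d) we may assume that $j$ is the unique maximiser. Moving $a$ slightly, we may also assume $a_l>0$ for all $l\ne j$.

Put $\lambda'=\ell(q)-\ell(a)$ and $\lambda=\lambda'-\varepsilon e_j$, with $\varepsilon>0$ so small that $j$ is the unique maximiser of $\lambda$. Lemma 7(b) gives
$$T(q,\lambda)=T(q,\lambda')=a,\qquad T(q',\lambda)=T(q',\lambda')=e_j$$
for some $q'\in\Delta^\circ$ close to $e_j$. By continuity there is a point $q''$ between $q$ and $q'$ such that $b=T(q'',\lambda)$ has $b_j=1/2$. Put $b'=T(q'',\lambda')$. The support of $b$ contains $j$ and another class, so Lemma 7(b) cannot hold at $b$ for both multipliers. Thus $b'\ne b$.

For $n=2r+1$, let $p$ consist of $q''$, followed by $r$ copies each of $q$ and $q'$. Lemma 7(a) applies with
$$\pi=\frac{b+r(a+e_j)}n,\qquad\pi'=\frac{b'+r(a+e_j)}n.$$
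The entries of $\pi$ are bounded away from zero uniformly in $n$. So $\mathrm{KL}(\pi'\|\pi)\le\sum_l(\pi'_l-\pi_l)^2/\pi_l\le K/n^2$. ∎

## B Proof of Theorem 2

**(3) implies (1).** By Lemma 9 the loss is bounded. By continuity in $\hat\pi$, it suffices to treat $\hat\pi\in\Delta^\circ$. Write $a=a^{\hat\pi}$ and $u_i=\ell(p_i)-\ell(a_i)$. Lemma 7(a,b) provides $\lambda$ such that
$$u_i=\lambda+\theta_i\mathbf 1+\psi_i,$$
where $\theta_i\in\mathbb R$, $\psi_i\ge0$, and $\psi_i$ vanishes on the support of $a_i$.

*Step 1: a linear bound.* This step is the optimality argument of [9], with the residual kept as in [10]. Since $G(a,a)=V(\hat\pi)$, every $y\in Q_\pi$ satisfies
$$G(a,y)=V(\hat\pi)+\frac1n\sum_i\langle u_i,y_i-a_i\rangle\ge V(\hat\pi)+\langle\lambda,\pi-\hat\pi\rangle.$$
It therefore suffices to prove
$$V(\pi)\le V(\hat\pi)+\langle\lambda,\pi-\hat\pi\rangle+C\,\mathrm{KL}(\pi\|\hat\pi).\tag{4}$$

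*Step 2: one class is present in every row.* Let $j$ maximise $\lambda$. Fix $i$ and let $l$ maximise $u_i$. The loss is non-obtuse, so $a_{il}>0$, and
$$u_{il}=\lambda_l+\theta_i\le\lambda_j+\theta_i\le u_{ij}.$$
Thus $j$ also maximises $u_i$. Hence $a_{ij}>0$ for every $i$.

*Step 3: inequality (4) near $\hat\pi$.* Put $r_l=\pi_l/\hat\pi_l$ and
$$b_{il}=r_la_{il}\quad(l\ne j),\qquad b_{ij}=1-\sum_{l\ne j}b_{il}.$$
For $\pi$ near $\hat\pi$, Step 2 shows that $b\in Q_\pi$ and that $b_i$ has the same support as $a_i$. Both $\phi$ and $h_j$ are differentiable along the segment from $a_i$ to $b_i$. Convexity of $Ch_j-\phi$ therefore gives $d(a_i,b_i)\le C\sum_{l\ne j}a_{il}\gamma(r_l)$. Averaging over rows,
$$L(a,b)\le C\sum_{l\ne j}\hat\pi_l\gamma(r_l)\le C\sum_l\hat\pi_l\gamma(r_l)=C\,\mathrm{KL}(\pi\|\hat\pi).$$
By identity (1) and $\langle\psi_i,b_i-a_i\rangle=0$,
$$V(\pi)\le L(p,b)=V(\hat\pi)+\langle\lambda,\pi-\hat\pi\rangle+L(a,b).$$
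So (4) holds near $\hat\pi$.

*Step 4: inequality (4) everywhere.* Let $f(\pi)=C\sum_l\pi_l\log\pi_l-V(\pi)$. Then (4) reads
$$f(\pi)\ge f(\hat\pi)+\langle C\log\hat\pi-\lambda,\pi-\hat\pi\rangle.$$
Steps 2 and 3 apply at every $\hat\pi\in\Delta^\circ$. Lemma 8 now gives (4) for all $\pi\in\Delta$.

**(1) implies (2).** Take $y=a^\pi$.

**(2) implies (3).** Apply statement 2 to the instances of Lemma 10, keeping only the first row on the left. For $a,b\in U$ this gives
$$d(a,b)\le C\Big[\sum_{l\ne j}b_l\log\frac{b_l}{a_l}+(n-1+b_j)\log\frac{n-1+b_j}{n-1+a_j}\Big].$$
As $n\to\infty$, the bracket tends to $d_j(a,b)$. Taking $a=q$, we see that $Ch_j-\phi$ lies above its tangent near every $q\in\Delta^\circ$. Lemma 8 gives $C\ge C_\ell$, and then $\ell$ is bounded by Lemma 9. If it were obtuse, Lemma 11 would give $0<d(b,b')\le CK/n$ for all odd $n\ge3$, which is impossible.

The claim about Brier score follows from Proposition 6(b), proved in Section E. ∎

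## C Proof of Theorem 3

**Lemma 12 (Bayes Bound).** *Fix $p$. Let $\pi$ be random, draw $m$ labels from $\pi$, and put $\tilde a=\mathbb E[a^\pi\mid\text{sample}]$. Then $R_m\ge\mathbb E\,L(\tilde a,a^\pi)$. If $\ell$ is bounded, $p$ may have zero entries.*

*Proof.* Write $\Phi(b)=\frac1n\sum_i\phi(b_i)$. Replace each row of $p$ by a block of $\nu$ copies. By convexity this leaves $V$ unchanged. Round $a^\pi$ to a matrix $b\in\Delta^n$ whose entries are multiples of $1/\nu$, so that $b\to a^\pi$ as $\nu\to\infty$. Given $\pi$, draw $y$ uniformly from the label matrices whose $i$-th block has mean $b_i$ for every $i$.

The sample is drawn from $\bar y=\bar b$, so it is independent of $y$ given $\pi$. By linearity of $G(A,\cdot)$ and properness, every procedure satisfies
$$\mathbb E\,S(A,y)\ge\mathbb E[V(\bar b)-L(p,b)]+\mathbb E\,\Phi(b)-\mathbb E\,\Phi(\mathbb E[b\mid\text{sample}]).$$
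The functions on the right are bounded and continuous, and there are finitely many possible samples. As $\nu\to\infty$, the right side therefore tends to $\mathbb E\,\Phi(a^\pi)-\mathbb E\,\Phi(\tilde a)=\mathbb E\,L(\tilde a,a^\pi)$. For bounded $\ell$ this quantity is continuous in $p\in\Delta^n$. ∎

Suppose that $m\,\mathrm{KL}(\pi'\|\pi)\le1/2$. By Pinsker's inequality the two laws $P,P'$ of the sample satisfy $\sum_o\min\{P(o),P'(o)\}\ge1/2$. So for non-negative functions $X,X'$ of the sample,
$$\tfrac12(\mathbb E_PX+\mathbb E_{P'}X')\ge\tfrac14\inf(X+X').\tag{5}$$
Put $J(a,b)=\phi(a)+\phi(b)-2\phi(\frac{a+b}2)$, which is positive for $a\ne b$. Properness gives $d(x,a)+d(x,b)\ge J(a,b)$ for all $x$. Lemma 12, with the uniform prior on $\{\pi,\pi'\}$, then yields
$$R_m\ge\frac1{4n}J(a^\pi_1,a^{\pi'}_1).\tag{6}$$

**Part (b).** For the lower bound, apply (6) to Lemma 11 with the least odd $n\ge\max\{3,\sqrt{2Km}\}$.

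The upper bound is an instance of the shadow argument of [5]. Let $0\le\ell\le B$ and $\delta=\|\pi-\hat\pi\|_1$. Given $y\in Q_\pi$, remove the fraction $1-\hat\pi_l/\pi_l$ from each column with $\pi_l>\hat\pi_l$. Redistribute the mass removed from each row in proportion to $(\hat\pi-\pi)_+$. This gives $y'\in Q_{\hat\pi}$ with $\frac1n\sum_i\|y_i-y_i'\|_1=\delta$.

Differences of loss vectors have entries in $[-B,B]$, so such a move changes $G(a,\cdot)$ and $L(p,\cdot)$ by at most $B\delta$. Theorem 1 then gives $G(a^{\hat\pi},y)\ge V(\hat\pi)-B\delta$. Moving $a^{\hat\pi}$ into $Q_\pi$ in the same way gives $V(\pi)\le V(\hat\pi)+B\delta$. The shortfall is thus at most $2B\delta$. For $\hat\pi=\tilde\pi$ we have $\mathbb E\,\delta\le\sum_j\sqrt{\pi_j/m}\le\sqrt{k/m}$.

**Part (a).** We recall the standard bound for the add-one estimate [2]. The binomial distribution satisfies $\mathbb E[\pi_j/(m\tilde\pi_j+1)]\le1/(m+1)$. By Jensen's inequality,
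$$\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)\le\log\frac{m+k}{m+1}\le\frac{k-1}{m+1}.$$
Sufficiency now follows from Theorem 2 and Lemma 9.

Conversely, suppose that $R_m\le K/m$ for all large $m$. Fix $q\in\Delta^\circ$, a class $j$, and $u\ne0$ with sum zero. For small $t>0$ put $a=q-tu$ and $b=q+tu$. Taylor expansion and (3) give
$$\kappa:=\mathrm{KL}\Big(\frac{b+e_j}2\,\Big\|\,\frac{a+e_j}2\Big)=t^2\sum_l\frac{u_l^2}{(q+e_j)_l}+o(t^2)\le2t^2H_j(q,u)+o(t^2).$$
Apply (6) to Lemma 10 with $n=2$ and $m=\lfloor1/(4\kappa)\rfloor\ge1/(8\kappa)$. This gives
$$J(a,b)\le8R_m\le64K\kappa\le128Kt^2H_j(q,u)+o(t^2).$$
Hence $f=128Kh_j-\phi$ satisfies
$$\liminf_{t\to0}\frac{f(q+tu)+f(q-tu)-2f(q)}{t^2}\ge0$$
for all such $q$ and $u$. A continuous function with this property is convex, by Schwarz's theorem on symmetric second derivatives. So $\ell$ is Lipschitz by Lemma 9. By part (b) it is non-obtuse.

**Part (c).** Part (a) gives $R_m\le4(k-1)/(m+1)$, and leaving $p$ unchanged gives $R_m\le2$. For fixed $k$, Braess and Sauer [3] construct an estimator with
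$$\sup_\pi\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)\le(1+o(1))\frac{k-1}{2m}.$$
With Theorem 2 this gives $\limsup mR_m\le2(k-1)$.

For the lower bound, fix $0<\varepsilon\le1/4$ and an integer $r\ge1$. Let $p$ have rows $e_1,\dots,e_{k-1}$, followed by $r$ copies of $e_k$, so that $n=k-1+r$. For $s\in[\varepsilon,2\varepsilon]^{k-1}$ put $\lambda=(-4s_1,\dots,-4s_{k-1},0)$. Then
$$T(e_l,\lambda)=(1-s_l)e_l+s_le_k\quad(l<k),\qquad T(e_k,\lambda)=e_k.$$
To check this with Lemma 7(b), note that $\ell(q)-\ell(a)-\lambda$ equals $2(a-q)-\lambda$ up to a constant. In row $l$ this vector equals $2s_l$ at classes $l$ and $k$, and $4s_{l'}\ge2s_l$ at every other class $l'$. In the last $r$ rows it equals $-\lambda$, which is minimal at $k$.

These rows thus form $a^\pi$, where $\pi_l=(1-s_l)/n$ for $l<k$ and $\pi_k\ge r/n$. With the other coordinates of $s$ fixed, one label has Fisher information
$$\frac1{n^2}\Big(\frac1{\pi_l}+\frac1{\pi_k}\Big)\le\frac\beta n,\qquad\beta=\frac1{1-2\varepsilon}+\frac1r,$$
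about $s_l$. Give the $s_l$ independent squared-cosine priors on $[\varepsilon,2\varepsilon]$. These vanish at the endpoints and have Fisher information below $40/\varepsilon^2$.

The van Trees inequality [7] bounds the Bayes squared error below by the reciprocal of the sum of the expected sample information and the prior information. We apply it to each $s_l$, conditionally on the others. Writing $\tilde s$ for the posterior mean, Lemma 12 gives
$$R_m\ge\frac2n\sum_{l<k}\mathbb E(\tilde s_l-s_l)^2\ge\frac{2(k-1)}{\beta m+40n/\varepsilon^2}.$$
Taking $\varepsilon=1/4$ and $r=k-1$ gives $R_m\ge2(k-1)/(3m+1280(k-1))$, which is the required uniform bound. Letting $m\to\infty$, and then $\varepsilon\to0$ and $r\to\infty$, gives $\liminf mR_m\ge2(k-1)$. ∎

## D Proofs for Log-Loss

A *count vector* is a vector $N$ of $k$ non-negative integers with sum $n$. Call $c\in\mathbb R^{n\times k}$ *generic* if $\langle c,y\rangle=\sum_{ij}c_{ij}y_{ij}$ takes distinct values on distinct label matrices. Let $y^N(c)$ be the label matrix with counts $N$ that minimises this cost. We call $(y^N(c))_N$ a *cheapest family*.

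**Lemma 13.** *Fix a cheapest family and $\rho,\eta$ as in Theorem 4(a), such that some count vector satisfies $N\ge n\rho$. Let $Z_i$ be the set of labels of row $i$ in the matrices $y^N$ with $N\ge n\rho$. Then $\sum_i(|Z_i|-1)\le(k-1)n\eta$.*

*Proof.* Put $M_l=\lceil n\rho_l\rceil$ and $D=n-\sum_lM_l\in[0,n\eta]$. Fix $j$ and $N\ge M$, and let $N'=M+De_j$. For each row on which $y^N$ and $y^{N'}$ differ, draw an arc from its label in $y^N$ to its label in $y^{N'}$.

There is no directed cycle. Otherwise, exchanging the rows of that cycle between the two matrices would preserve both count vectors and the total cost. This contradicts the uniqueness of the minimisers.

At each $l\ne j$, in-degree minus out-degree equals $N'_l-N_l\le0$. An arc leaving $j$ could therefore be continued indefinitely, producing a cycle. So every row labelled $j$ in $y^N$ is also labelled $j$ in $y^{N'}$. It follows that $j\in Z_i$ for at most $M_j+D$ rows. Summing over $j$ gives $\sum_i|Z_i|\le n+(k-1)D$. ∎

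The next lemma shows that it suffices to predict cheapest families well, whatever $p$ is.

**Lemma 14.** *Let $g$ map count vectors to $[0,\infty]$. Suppose that for every cheapest family there is an $F\in\Delta^n$ with $L(F,y^N)\le g(N)$ for all $N$. Then for every $p$ there is an $a$ with $S(a,y)\le g(n\bar y)$ for all label matrices $y$.*

*Proof.* Choose one $F$ for each of the finitely many families. This defines a bounded measurable function $F(c)$ for almost every $c$. Let $\xi$ be uniform on $[0,1]^{n\times k}$, let $0<\varepsilon<1$, and put $c(a)_{ij}=\log(a_{ij}/p_{ij})$. Then $G(a,y)=\langle c(a),y\rangle/n$. Consider the map
$$a\longmapsto(1-\varepsilon)\,\mathbb E\,F(c(a)+\varepsilon\xi)+\varepsilon/k,$$
where $\varepsilon/k$ is added to every entry. It maps the compact convex set $\{a\in\Delta^n:a_{ij}\ge\varepsilon/k\}$ into itself. It is continuous, because translation of a density is continuous in $L^1$. By Brouwer's theorem it has a fixed point $a$.

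Let $y$ have counts $N$. Put $c'=c(a)+\varepsilon\xi$ and $b=\mathbb E\,y^N(c')\in Q_{N/n}$. Taking expectations in $\langle c',y\rangle\ge\langle c',y^N(c')\rangle$ gives
$$G(a,y)\ge G(a,b)-\varepsilon\ge V(N/n)-L(a,b)-\varepsilon.$$
By the fixed-point equation and the joint convexity of KL,
$$L(a,b)\le\mathbb E\,L(F(c'),y^N(c'))-\log(1-\varepsilon)\le g(N)-\log(1-\varepsilon).$$
So $S(a,y)\le g(N)+\varepsilon-\log(1-\varepsilon)$ for all label matrices. Since $L(\cdot,y)$ is continuous into $[0,\infty]$, any limit point of these fixed points as $\varepsilon\to0$ has the required property. ∎

**Proof of Theorem 4.**

*Upper bound in (a).* Assume that some $N\ge n\rho$ exists, since otherwise there is nothing to prove. Given a cheapest family, let $F_i$ be uniform on $Z_i$. For $N\ge n\rho$, Lemma 13 gives
$$L(F,y^N)=\frac1n\sum_i\log|Z_i|\le\frac{\log2}n\sum_i(|Z_i|-1)\le(k-1)\eta\log2.$$
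Apply Lemma 14 with this value of $g(N)$ for $N\ge n\rho$, and $g(N)=\infty$ otherwise.

*Upper bound in (b).* Fix the sample and put $t(N)=\max_j(\tilde\pi_j-N_j/n)\ge0$. Given a cheapest family, let $y^0$ be a member whose count vector minimises $t$. Call a pair $(i,j)$ *spare* if $y^0_{ij}=0$, and put $t_{ij}=\min\{t(N):y^N_{ij}=1\}$.

For each $t\ge0$, at most $nk(k-1)t$ spare pairs have $t_{ij}\le t$. This is trivial if no $N$ has $t(N)\le t$. Otherwise it follows from Lemma 13 with $\rho_j=(\tilde\pi_j-t)_+$, for which $\eta\le kt$.

Give weight $e^{-\sqrt m\,t_{ij}}$ to each spare pair and weight $1$ to every other pair. Normalise the rows to obtain $F$. The total weight of the spare pairs is at most
$$\int_0^\infty\sqrt m\,e^{-\sqrt m\,t}\,nk(k-1)t\,dt=\frac{nk(k-1)}{\sqrt m}.$$
This also bounds the sum of the logarithms of the normalisers. The matrix $y^N$ uses at most $nk(k-1)t(N)$ spare pairs, each with $t_{ij}\le t(N)$. Hence
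$$L(F,y^N)\le g(N):=k(k-1)\big(m^{-1/2}+m^{1/2}t(N)^2\big).$$
Apply Lemma 14 for each sample. For the true count vector, $\mathbb E\,t(N)^2\le\mathbb E\|\tilde\pi-\bar y\|^2\le1/m$, which gives the bound.

*Instances for the lower bounds.* Let $p_{ij}\propto e^{\tau ij}$ with $\tau$ large. Let $y$ be *sorted*, meaning that its labels are non-decreasing in $i$, and let $N_{\le l}$ be the number of its labels that are at most $l$. Put $w_j=\exp(-\tau\sum_{l<j}(N_{\le l}+\frac12))$. Then
$$\log(p^w_{i,l+1}/p^w_{il})=\tau(i-N_{\le l}-\tfrac12),$$
and so $L(p^w,y)\le ke^{-\tau/2}$. The function $G(p^w,\cdot)$ is constant on $Q_{\bar y}$, so $G(p^w,y)=G(p^w,a^{\bar y})\le V(\bar y)$. Therefore, for every $a$ and every sorted $y$,
$$S(a,y)\ge L(a,y)-ke^{-\tau/2}.\tag{7}$$
Let $y,y'$ be sorted, with counts $M+De_1$ and $M+De_k$, where $0\le D\le\min_lM_l$. They differ on exactly $(k-1)D$ rows. Since $-\log a_{ij}-\log a_{il}\ge2\log2$ for $j\ne l$,
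$$L(a,y)+L(a,y')\ge\frac{2(k-1)D\log2}n.\tag{8}$$

*Lower bound in (a).* Take $M_l=\lceil n\rho_l\rceil$ and $D=n-\sum_lM_l$. For large $n$ we have $0\le D\le n\eta\le\min_lM_l$, and $D/n\to\eta$. Combine (7) and (8), and let $\tau,n\to\infty$.

*Lower bound in (b).* Take $D=2$ and all $M_l=\mu=\lceil2\sqrt m\rceil$, so that $n=k\mu+2$. Then
$$m\,\mathrm{KL}(\bar y'\|\bar y)=\frac{2m}n\log\Big(1+\frac2\mu\Big)\le\frac{4m}{k\mu^2}\le\frac12.$$
Combining (5), (7) and (8), and letting $\tau\to\infty$, gives $R_m\ge(k-1)\log2/(k\mu+2)\ge c/\sqrt m$.

*Part (c).* Use the same pair $y,y'$. Rows $\mu+1$ and $\mu+2$ have label 1 in $y$ and label 2 in $y'$. Any BGA output has the form $p^w$. If $w_1w_2=0$, one of its two losses is infinite. Otherwise the values of $\log(p^w_{i2}/p^w_{i1})$ in these two rows differ by $\tau$. Since
$$-\log p^w_{i1}-\log p^w_{i2}\ge|\log(p^w_{i2}/p^w_{i1})|,$$
we get $L(p^w,y)+L(p^w,y')\ge\tau/n$. By (5) and (7), one of the two expected shortfalls is at least $\tau/(4n)-ke^{-\tau/2}$. Let $\tau\to\infty$. ∎

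**Proof of Proposition 5.** Let $\pi=\bar y\ge\rho$ and $\pi'=\rho+\eta e_j$, so that $\pi'_l\le\pi_l$ for $l\ne j$. We claim that $a^\pi_{ij}\le b_{ij}$ for all $i$. This is trivial if $\pi_j=0$.

Otherwise the support of $\pi'$ lies in that of $\pi$. On the latter, all $a^\pi_{il}$ are positive and $a^{\pi'}_{il}\propto r_la^\pi_{il}$ for some $r\ge0$. If $r_j$ were not maximal, the set of classes with maximal $r_l$ would gain mass in every row, contradicting $\pi'_l\le\pi_l$. So $r_j$ is maximal, and the claim follows.

By Theorem 1 and Jensen's inequality,
$$S(a,y)\le L(a,y)-L(a^\pi,y)\le\frac1n\sum_i\log\sum_jb_{ij}\le\log\sum_j(\rho_j+\eta)=\log(1+(k-1)\eta).\qquad∎$$

## E Proof of Proposition 6

Let $q\in\Delta^\circ$, $a\in\Delta$ and $u=\ell(q)-\ell(a)$.

(a) Suppose that $a_j=0$. We need a class $l$ with $u_l>u_j$. In the binary case $a=e_l$. Strict properness gives $\langle a,u\rangle>0>\langle q,u\rangle$, so $u_l>0>u_j$.

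For the spherical loss, $u=a/\|a\|-q/\|q\|$. This is negative at $j$. It is positive somewhere, because both terms are non-negative unit vectors.

In the separable case, $u_l=f_l'(a_l)-f_l'(q_l)$ up to a common constant. This expression is negative at $j$ and positive wherever $a_l>q_l$.

(b) Write $x(a)=\sum_la_lv_l$. Let $g_l$ be the gradient of the $l$-th barycentric coordinate on the affine hull of the $v_l$. The $g_l$ are inward normals of the facets and sum to zero. There is no obtuse dihedral angle exactly when $\langle g_j,g_l\rangle\le0$ for all $j\ne l$.

The affine function $z\mapsto\|z-x(q)\|^2-\|z-x(a)\|^2$ takes the value $u_l$ at $v_l$. Comparing gradients gives $2(x(a)-x(q))=\sum_lu_lg_l$, and hence
$$2(a_j-q_j)=\sum_{l\ne j}(u_l-u_j)\langle g_j,g_l\rangle.$$
If no angle is obtuse and $j$ maximises $u$, this gives $a_j\ge q_j>0$.

Suppose instead that $\langle g_j,g_l\rangle>0$ for some $l\ne j$. Take $a$ with $a_j=0$ and all other entries positive, and define $q$ by $x(q)=x(a)+tg_l$. For small $t>0$ we have $q\in\Delta^\circ$, and $u=-2te_l$ up to a constant. Then $j$ maximises $u$, so the loss is obtuse.

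Finally, let $z$ have sum zero. By (3), the second derivative of $\phi$ along $z$ satisfies
$$2\Big\|\sum_{l\ne j}z_l(v_l-v_j)\Big\|^2\le2\max_l\|v_l-v_j\|^2\,H_j(a,z).$$
For $z=e_l-e_j$ the left side is $2\|v_l-v_j\|^2$, while $H_j(a,z)\to1$ as $a\to e_l$. So $C_\ell=2\max_{j,l}\|v_j-v_l\|^2$. ∎
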